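# Exactly Minimax Reward References for Group-Relative Policy Optimization under Two-Level Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-relative policy optimization centers all rewards for a prompt at one estimated reference. Li et al. (2026) bound the error of their RoVR reference when $q$ of $B$ reward blocks are arbitrary and the other blocks contain a few adaptive replacements. Their radius has an additive allowance, and their failure bound does not vanish as the blocks grow. We determine the optimal form of this guarantee. For every finite design, a dithered reference has exactly the minimax one-sided probability of a prescribed score error, over all reward laws and all estimators. For equal blocks, its two-sided bound $\beta$ is optimal up to the factor $1-\beta$, and a small convex program evaluates it within a polynomial factor in every regime. A deterministic trimmed reference attains the optimal large-block exponent, which for even $B$ is at least twice that of RoVR. It also attains the sharp local confidence radius at every nondegenerate reward law. The accompanying credit bound improves term by term.

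## 1 Introduction

Critic-free post-training compares several responses to one prompt and converts their rewards into advantages (Shao et al., 2024). An error in the common reference reaches every response in the group. Li et al. (2026) protect the reference with RoVR, which applies the composite-quantile correction of Tu et al. (2021) to the median of blockwise M-centers. Their main finite-group result, Theorem 4.1 of that paper, controls the reference and the resulting credit when both whole blocks and individual rewards are corrupted.

That theorem gives each block a single vote, so it discards the strength of the evidence within a block. The loss matters in small groups. With eight blocks, one of them arbitrary, the stated failure probability exceeds $0.15$ for every block size. No lower bound accompanies the theorem.

Existing optimality results do not cover this model. Exact finite-sample theory concerns contamination of the sampling law (Huber, 1965; 1968). Sharp exponents with corrupted sensors assume known or Gaussian laws and clean honest sensors (Ren et al., 2018; 2020). For the two-level model, Aliakbarpour et al. (2026) obtain mean-estimation rates up to constants and logarithms.

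We reduce the problem, without loss, to a monotone decision about binomial counts. This gives three contributions:

- We find the exact minimax tail probability for all block sizes and budgets. The resulting bound needs no additive allowance and is never larger than the worst case of the earlier bound. We also solve the problem when the arbitrary blocks are chosen after the rewards are seen.
- We evaluate this probability for large blocks and, with equal blocks, uniformly over all designs. RoVR is exponentially suboptimal for large blocks when $B-2q\ge2$, so a different estimator is necessary.
- We identify the sharp local radius at each nondegenerate reward law and strengthen the credit guarantee.

The factor $B-2q$ in our large-block exponent, and its attainment by trimming, are known for tests between two specified laws (Ren et al., 2018). Appendix A describes this and the other earlier ideas we use.

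## 2 Background: From Score Separation to Failure Probabilities

### 2.1 Two-level contamination

A group of $N$ rewards is divided into $B$ blocks of sizes $n_1,\dots,n_B$. The clean rewards $R_i^\star$ are independent with law $P$. An adversary inspects them, overwrites a set $A$ of $q$ blocks, and changes at most $s_b$ entries of every other block $b$. We observe the result $R$. Throughout,
$$m=B-2q\ge1,$$
which is the condition $q<\lceil B/2\rceil$ of Li et al. Blocks are *equal* if $n_b=n$ and $s_b=s$ for all $b$.

Under *fixed labels*, the model of Li et al., $A$ is chosen in advance and we put $H=B-q$. Under *adaptive labels*, $A$ may depend on the data and we put $H=B$. Our statements hold in both models unless one is specified.

Estimators may be randomized and take values in $[-\infty,\infty]$. Attacks may also be randomized. Our upper bounds allow the adversary to see the estimator's random seed, and our lower bounds do not require this.

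### 2.2 The finite-group guarantee for RoVR

Fix $c>0$. We rescale the pseudo-Huber score of Li et al. to have range $(-1,1)$:
$$\psi(u)=\frac{u}{\sqrt{c^2+u^2}},\qquad g_P(v)=\mathbb E_P\,\psi(R_1^\star-v).$$
The function $g_P$ decreases continuously and strictly from $1$ to $-1$. Its root $\theta=\theta(P)$ is the target. In this normalization, their separation hypothesis is
$$g_P(\theta+u)\le-acu,\qquad g_P(\theta-u)\ge acu\qquad(0\le u\le r_0).\tag{1}$$

For $0<t\le r_0$, put $\gamma=act$ and $\eta_q=(\lceil B/2\rceil-q)/(B-q)$. Let $\bar p_H$ be the average over $b\notin A$ of $p_b=\exp\{-\tfrac{n_b}2(\gamma-2s_b/n_b)_+^2\}$. For fixed labels and $\bar p_H<\eta_q$, they prove
$$\mathbb P\big(|\widehat\theta_{\rm RoVR}-\theta|>t+C_B\big)\le\beta_H(t):=\min\big\{1,\,2e^{-2H(\eta_q-\bar p_H)^2}\big\}.\tag{2}$$
We set $\beta_H(t)=1$ if $\bar p_H\ge\eta_q$. The deterministic constant $C_B$ bounds the distance from RoVR to the median of the block M-centers. For equal blocks it has order $n^{-1/2}$ and does not decrease with $B$.

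### 2.3 A distribution-free criterion

The bound (2) depends on $(a,r_0,t)$ only through $\gamma$. We therefore study, for $0<\gamma<1$,
$$\mathfrak R_\gamma(\widehat\theta)=\sup_{P,\ \rm attack}\ \max\Big\{\mathbb P\big(g_P(\widehat\theta)<-\gamma\big),\ \mathbb P\big(g_P(\widehat\theta)>\gamma\big)\Big\}.$$
The supremum runs over all laws on $\mathbb R$. Taking the larger of the two tails follows Huber (1968). Under (1), strict monotonicity gives
$$|\widehat\theta-\theta|>t\quad\Longrightarrow\quad|g_P(\widehat\theta)|>act.\tag{3}$$
Thus any bound on $\mathfrak R_\gamma$ yields a guarantee of the form (2) without $C_B$.

## 3 Dithered and Trimmed Estimation of the Reward Reference

### 3.1 Dithered reference estimation

Write $\mathbf n=(n_1,\dots,n_B)$. A *rule* is a coordinatewise nondecreasing map $\phi:\prod_b\{0,\dots,n_b\}\to[0,1]$ such that $\phi(z)+\phi(\mathbf n-z)=1$. Define
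$$p=\frac{1-\gamma}2,\qquad K_b\sim{\rm Bin}(n_b,p)\ \text{independently},\qquad Z_b=\min\{K_b+s_b,n_b\}.$$
Let $Z^A$ be $Z$ with $Z_b$ replaced by $n_b$ for $b\in A$. With $A$ ranging over sets of $q$ blocks, put
$$\alpha^\star(\gamma)=\min_\phi\mathcal E(\phi),\qquad
\mathcal E(\phi)=\begin{cases}\max_A\mathbb E\,\phi(Z^A),&\text{fixed labels},\\ \mathbb E\max_A\phi(Z^A),&\text{adaptive labels}.\end{cases}\tag{4}$$
This is a finite linear program, and the constant rule shows that $\alpha^\star\le1/2$.

Draw independent $W_1,\dots,W_N$ with distribution function $(1+\psi)/2$, and an independent $U$ uniform on $(0,1)$. Let $\widehat K_b(v)$ count the indices in block $b$ with $R_i+W_i>v$. For a minimizer $\phi$ of (4), the *dithered reference* is
$$\widehat\theta_{\rm D}=\sup\{v:\phi(\widehat K(v))>U\}.$$
Given $\phi$, it is computed by sorting the values $R_i+W_i$.

The estimator is finite whenever $\alpha^\star<1/2$. Indeed, $e_0:=\phi(\mathbf 0)\le\alpha^\star$, and if $e_0>0$ then $(\phi-e_0)/(1-2e_0)$ is a strictly better rule. Hence $\phi(\mathbf 0)=0$ and $\phi(\mathbf n)=1$.

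### 3.2 Trimmed reference estimation

Let ${\rm TM}(y)$ be the average of the $m$ middle entries of $y\in\mathbb R^B$. Write ${\rm kl}$ for Bernoulli relative entropy, and set
$$x_b=\max\Big\{p,\ \frac12-\frac{s_b}{n_b}\Big\},\qquad I_b={\rm kl}(x_b\|p),\qquad\lambda_b=\log\frac{x_b(1-p)}{p(1-x_b)}\ge0.$$
Let $S_b(v)$ be the sum of $\psi(R_i-v)$ over block $b$. The *trimmed reference* $\widehat\theta_{\rm T}$ is the smallest zero in $[\min_iR_i,\max_iR_i]$ of the continuous nonincreasing function
$$v\longmapsto{\rm TM}\big(\lambda_1S_1(v),\dots,\lambda_BS_B(v)\big).$$
For equal blocks we use unit weights in place of the common $\lambda_b$. The estimator then needs $q$ but not $\gamma$, $s$, or a scale estimate, and it is found by bisection.

### 3.3 Bounded credit

We retain the credit map $\chi(u)=u/\sqrt{1+u^2/\kappa^2}$ of Li et al. For a reference $\widehat\theta$, put
$$\widehat s^{\,2}=s_{\min}^2+\frac1N\sum_j\chi^2(R_j-\widehat\theta),\qquad\widehat A_i=\frac{\chi(R_i-\widehat\theta)}{\widehat s}.$$
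Let $s^\star$ and $A_i^\star$ be the same quantities computed from $(R^\star,\theta)$. The *trimmed-scale credit* replaces the average in $\widehat s^{\,2}$ by ${\rm TM}$ of the block averages.

## 4 Theoretical Guarantees

We first give the exact finite-group result, then evaluate it, and finally treat local radii and credit. Proofs are in Appendices B–D.

Put $\underline\beta(\gamma)=\max\{\alpha^\star,\,2\alpha^\star(1-2\alpha^\star)\}$ for equal blocks, and $\underline\beta(\gamma)=\alpha^\star$ otherwise, where $\alpha^\star=\alpha^\star(\gamma)$.

**Theorem 4.1 (Exact finite-group reference guarantee).** *For every design and every $0<\gamma<1$:*

*(a) The dithered reference is exactly minimax:*
$$\inf_{\widehat\theta}\mathfrak R_\gamma(\widehat\theta)=\mathfrak R_\gamma(\widehat\theta_{\rm D})=\alpha^\star(\gamma).$$

*(b) The two-sided minimax probability satisfies*
$$\underline\beta(\gamma)\le\inf_{\widehat\theta}\ \sup_{P,\ \rm attack}\mathbb P\big(|g_P(\widehat\theta)|>\gamma\big)\le2\alpha^\star(\gamma).$$

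*(c) If (1) holds, $0<t\le r_0$, and $\gamma=act$, then*
$$\mathbb P\big(|\widehat\theta_{\rm D}-\theta|>t\big)\le2\alpha^\star(\gamma).$$
*Under fixed labels, $2\alpha^\star(\gamma)\le\max_A\beta_H(t)$.*

*(d) Suppose $\gamma':=ac\sqrt{c^2+r_0^2}<1$. For every estimator and every $C<\infty$, the supremum of $\mathbb P(|\widehat\theta-\theta|>C)$ over attacks and laws satisfying (1) is at least $\underline\beta(\gamma')$.*

At $t=r_0$ we have $\gamma'=\gamma\sqrt{1+c^2/t^2}$, which tends to $\gamma$ as $t\to\infty$ with $act$ fixed. Therefore any valid failure bound that depends on $(a,r_0,t)$ only through $\gamma$, as (2) does, is at least $\underline\beta(\gamma)$. This holds for every estimator and every additive allowance. For equal blocks, part (c) is thus the best bound of this form up to the factor $1-2\alpha^\star$.

**Theorem 4.2 (Optimal large-block exponent).** *Let $\mathcal I$ be the sum of the $m$ smallest numbers $n_bI_b$, and let $n_{\max}=\max_bn_b$. Then*
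$$\frac12\Big(\frac p{n_{\max}+1}\Big)^me^{-\mathcal I}\le\alpha^\star(\gamma)\le\mathfrak R_\gamma(\widehat\theta_{\rm T})\le\binom Hm e^{-\mathcal I}.$$
*For equal blocks, $\mathfrak R_\gamma(\widehat\theta_{\rm RoVR})\ge\mathbb P(K_1+s>n/2)^{\lceil m/2\rceil}$.*

Fix $B$ and let $n\to\infty$ with $s/n\to\epsilon<\gamma/2$. With $I={\rm kl}(\frac12-\epsilon\|p)$, the optimal exponent is $mI$. By Cramér's theorem, that of RoVR is at most $\lceil m/2\rceil I$.

These bounds separate when there are many small blocks. The next result covers that regime as well. Let $\mathbf Z$ list the $m$ largest of $Z_1,\dots,Z_H$ in increasing order. For an ordered tuple $z$, write $\bar z=(n-z_m,\dots,n-z_1)$.

**Theorem 4.3 (Equal blocks in every regime).** *Suppose the blocks are equal.*

*(a) With $\mathcal U$ ranging over coordinatewise upward-closed sets of ordered $m$-tuples,*
$$2\alpha^\star(\gamma)=\min_{\mathcal U}\big\{\mathbb P(\mathbf Z\in\mathcal U)+\mathbb P(\bar{\mathbf Z}\notin\mathcal U)\big\}.$$
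*Some optimal rule uses only the $m$ middle counts and takes values in $\{0,\frac12,1\}$.*

*(b) Let $h$ range over nondecreasing functions on $\{0,\dots,n\}$ with $h(n-z)=-h(z)$, and put*
$$\varrho=\min_h\ e^{(H-m)h(n)}\big(\mathbb Ee^{h(Z_1)}\big)^H.$$
*Then*
$$\frac{p^2}{60N^2}\,\varrho\le\alpha^\star(\gamma)\le\varrho.$$
*For a minimizer $h$, the rule $\phi_h(z)=\frac12+\frac12\operatorname{sign}\sum_bh(z_b)$ has $\mathcal E(\phi_h)\le\varrho$.*

The program defining $\varrho$ is convex and has $\lceil n/2\rceil$ variables, whatever the number of blocks. For fixed $\gamma$, it gives $\log\alpha^\star$ within $O(\log N)$, uniformly in $(B,q,n,s)$.

The preceding bounds do not use the variance of the score. To describe individual laws, put $a_P=-g_P'(\theta(P))$ and $\sigma_P^2=\mathbb E_P\psi^2(R_1^\star-\theta(P))$. Then $\nu=\sigma_P/a_P$ is the sandwich scale of Li et al.

**Theorem 4.4 (Sharp local radius).** *Fix a law $P$ that is not a point mass, and $0<\varepsilon<1$. Consider equal-block designs and levels $\delta=e^{-L}$, indexed by $n\to\infty$, with $B=o(L)$, $L=o(mn)$, and $s=o(n)$. Put*
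$$t^\star=\nu\sqrt{\frac{2L}{(B-2q)n}}+\frac{2s}{a_Pn}.$$

*(a) If $P_n\to P$ in total variation, then for large $n$ and every attack,*
$$\mathbb P_{P_n}\big(|\widehat\theta_{\rm T}-\theta(P_n)|>(1+\varepsilon)t^\star\big)\le\delta.$$

*(b) There are laws $P_n^\pm\to P$ in total variation with the following property. For large $n$, every estimator has error above $(1-\varepsilon)t^\star$ with probability above $\delta$, under one of these two laws and some attack.*

No outer variance factor multiplies $\nu$, and $q$ may be a constant fraction of $B$.

**Proposition 4.5 (Credit stability).** *Suppose $R$ and $R^\star$ differ in at most $r$ entries. On the event $|\widehat\theta-\theta|\le t$, for all $i$,*
$$|\widehat A_i-A_i^\star|\le\frac{\min\{|R_i-R_i^\star|+t,\ 2\kappa\}}{s^\star}+|\widehat A_i|\,\frac{\kappa^2r/N+2\kappa t}{s^\star(s^\star+s_{\min})}.\tag{5}$$
*For equal blocks and $0<\delta<1$, outside a further event of probability at most $\delta$, the trimmed-scale credit satisfies (5) with $r/N$ replaced by*
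$$\frac sn+\sqrt{\frac{q\log\{2\binom Hm/\delta\}}{mN}}.$$

The credit bound of Li et al. is what results from enlarging $t$ to $t+C_B$, reducing $s^\star$ to $s_{\min}$, and enlarging $|\widehat A_i|$ to $\kappa/s_{\min}$ in (5). Their bound grows like $s_{\min}^{-3}$. Since $|\widehat A_i|\le\sqrt N$ for the untrimmed credit, (5) remains bounded as $s_{\min}\to0$ unless all clean residuals vanish. The trimmed scale also removes the nonvanishing contribution $q/B$ to $r/N$.

## 5 Numerical Comparison

Table 1 evaluates the two-sided bounds with fixed labels, $B=8$, $q=1$, $s=n/16$, and $\gamma=1/2$. Here $I_b={\rm kl}(7/16\|1/4)\approx0.0830$, and Theorem 4.2 gives $14e^{-6nI_b}$.

**Table 1.** Guaranteed failure probabilities, rounded.

| Guarantee | Radius | $n=16$ | $n=32$ | $n=64$ | $n\to\infty$ |
|---|---|---|---|---|---|
| RoVR, bound (2) | $t+C_B$ | $1$ | $0.46$ | $0.17$ | $0.15$ |
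| Trimmed or dithered reference | $t$ | $4.8\cdot10^{-3}$ | $1.7\cdot10^{-6}$ | $2.0\cdot10^{-13}$ | $0$ |

## 6 Conclusion

Distribution-free estimation of the reward reference under two-level contamination reduces exactly to a monotone problem for binomial counts. This determines the best finite-group guarantee of the form (2) and shows that one vote per block can lose half of the exponent.

Three limitations remain. The exact rule needs $\gamma$ and the budgets, and its linear program can be large; the efficient alternatives have the slack stated in Theorems 4.2 and 4.3. For a particular triple $(a,r_0,t)$, a bound that uses more information than $\gamma$ can be smaller, and we determine the law-dependent optimum only in the regime of Theorem 4.4. We have not tested the estimators in policy training.

## Appendix A Related Work

**Exact robust inference.** Huber (1965; 1968) obtains finite-sample minimax tests and confidence limits when the sampling law is perturbed. Zieliński (1988) studies optimal distribution-free quantile estimation from clean data, and Yohai and Zamar (2004) give exact robust intervals for a median. These models retain independence between observations, which an adaptive adversary with a hard budget destroys.

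**Corrupted sensors.** Mo et al. (2014) describe finite-sample optimal detectors for two known laws through a Hamming-type distance. Ren et al. (2018) find the exponent in which $2q$ sensors are lost. Ren and Mo (2018) treat heterogeneous sensors, and Ren et al. (2020) treat Gaussian state estimation. The proof of Theorem 4.2 adapts the trimming and block-swapping arguments of this literature to unknown laws and within-block replacements. Vallinayagam et al. (2026) study the sample complexity of testing under adaptive contamination.

**Blockwise estimation and sharp constants.** Qiao and Valiant (2018) introduced untrusted batches. Aliakbarpour et al. (2026) and Ng et al. (2026) give recent rates for means. Catoni (2012), Lee and Valiant (2022), and Minsker (2023) obtain sharp sub-Gaussian constants from clean samples. Van Parys and Zwart (2026) obtain exact fixed-margin exponents for uncontaminated moment classes.

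**Techniques.** Rounding bounded observations to Bernoulli variables is a known route to exact tests (Schlag, 2008). Coordinate compression is classical (Kleitman, 1966). Transport duality for adversarial risk appears in Bhagoji et al. (2019), and the minimum-norm argument in Lemma B.3 follows Fujishige (1980). The proof of Theorem 4.3(b) combines Huber's clipped tests with exponential tilting in the manner of Shannon et al. (1967).

## Appendix B Proofs for the Exact Finite-Group Guarantee

This appendix proves Theorem 4.1. Dithering gives the upper bound. For the converse, compression solves a testing problem on the Boolean cube, and a location family embeds that problem at infinitely many thresholds.

### B.1 Dithering and the upper bounds

For a clean reward, oddness of $\psi$ gives
$$\mathbb P(R_i^\star+W_i>v)=\frac{1+g_P(v)}2.$$
Choose $v_\pm$ with $g_P(v_\pm)=\mp\gamma$. The clean counts at $v_+$ are independent ${\rm Bin}(n_b,p)$ variables. Identifying them with $K_b$, every attack satisfies $\widehat K(v_+)\le Z^A$ coordinatewise. Hence
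$$g_P(\widehat\theta_{\rm D})<-\gamma\ \Longrightarrow\ \widehat\theta_{\rm D}>v_+\ \Longrightarrow\ \phi(Z^A)>U.$$
Since $U$ is independent of $Z$, the last event has probability at most $\mathcal E(\phi)$ in either label model.

Similarly, $\widehat\theta_{\rm D}<v_-$ implies $\phi(\mathbf n-\widehat K(v_-))\ge1-U$. The clean versions of these complementary counts are again ${\rm Bin}(n_b,p)$. Thus $\mathfrak R_\gamma(\widehat\theta_{\rm D})\le\alpha^\star$. A union bound and (3) give the probability bounds in (b) and (c).

To compare with (2), let $\mathcal V$ contain the vectors with $z_b\ge n_b/2$ for at least $\lceil B/2\rceil$ indices. At least one of $z$ and $\mathbf n-z$ belongs to $\mathcal V$. The rule
$$\phi(z)=\tfrac12\big[\mathbf 1\{z\in\mathcal V\}+\mathbf 1\{\mathbf n-z\notin\mathcal V\}\big]$$
is therefore at most $\mathbf 1_{\mathcal V}$.

The event $Z^A\in\mathcal V$ requires at least $H\eta_q$ of the independent events $\{Z_b\ge n_b/2\}$, $b\notin A$. By Hoeffding's inequality, each has probability at most $p_b$. A second application gives $\mathbb E\phi(Z^A)\le e^{-2H(\eta_q-\bar p_H)^2}$ when $\bar p_H<\eta_q$. Together with $\alpha^\star\le1/2$, this completes (c).

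### B.2 Compression on the Boolean cube

Let $\mathcal D$ be a nonempty family of subsets of $\{1,\dots,N\}$ that is closed under taking subsets. Call $y\in\{0,1\}^N$ *$\mathcal D$-reachable* from $x$ if $\{l:x_l\ne y_l\}\in\mathcal D$. Let $f^{\mathcal D}(x)$ be the maximum of $f(y)$ over these $y$.

Write $x^i$ for $x$ with bit $i$ flipped. Define $C_if(x)$ to be $\max\{f(x),f(x^i)\}$ if $x_i=1$, and $\min\{f(x),f(x^i)\}$ if $x_i=0$. The reverse compression $C_i^\downarrow$ exchanges the two cases. Both operations preserve pointwise inequalities.

**Lemma B.1.** *We have $(C_if)^{\mathcal D}\le C_i(f^{\mathcal D})$, and the same holds for $C_i^\downarrow$.*

*Proof.* Let $y$ be reachable from $x$, so that $y^i$ is reachable from $x^i$.

- If $x_i=1$, then $C_if(y)\le\max\{f(y),f(y^i)\}\le\max\{f^{\mathcal D}(x),f^{\mathcal D}(x^i)\}$.
- If $x_i=y_i=0$, then $C_if(y)=\min\{f(y),f(y^i)\}\le\min\{f^{\mathcal D}(x),f^{\mathcal D}(x^i)\}$.
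- If $x_i=0$ and $y_i=1$, then both $y$ and $y^i$ are reachable from both $x$ and $x^i$. Again $C_if(y)\le\min\{f^{\mathcal D}(x),f^{\mathcal D}(x^i)\}$.

Exchanging $0$ and $1$ gives the reverse statement. ∎

Let $\mathcal D_A$ consist of the sets with at most $s_b$ elements in each block $b\notin A$. Put $\mathfrak D=\{\mathcal D_A:|A|=q\}$ for fixed labels. For adaptive labels, let $\mathfrak D$ have the single member $\bigcup_A\mathcal D_A$. Write $\mathbb E_p$ for expectation over independent Bernoulli$(p)$ bits.

**Lemma B.2.** *For every $f:\{0,1\}^N\to[0,1]$,*
$$\max_{\mathcal D\in\mathfrak D}\big\{\mathbb E_pf^{\mathcal D}+\mathbb E_{1-p}(1-f)^{\mathcal D}\big\}\ge2\alpha^\star.$$
*Equality holds for an optimal rule applied to the block counts. For equal blocks, the inequality also holds with the average over $\mathfrak D$ in place of the maximum.*

*Proof.* Put $f_0(x)=\frac12\{f(x)+1-f(\mathbf 1-x)\}$. Then $f_0(x)+f_0(\mathbf 1-x)=1$, and the expression in braces is at least $2\mathbb E_pf_0^{\mathcal D}$.

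Each $C_i$ preserves this complement identity. Since $p<1/2$, we have $\mathbb E_pC_iF\le\mathbb E_pF$ for every $F$. By Lemma B.1, compressing $f_0$ therefore increases none of the values $\mathbb E_pf_0^{\mathcal D}$. A nontrivial compression permutes the values of $f_0$ and strictly increases $\sum_xf_0(x)\sum_lx_l$. After finitely many compressions, the function is nondecreasing.

Now average it over permutations within blocks. The functionals $F\mapsto\mathbb E_pF^{\mathcal D}$ are convex and invariant under these permutations, so none increases. The result is a rule $\phi$ of the block counts. Its maximum over $\mathcal D_A$-reachable points is $\phi(Z^A)$. This proves the inequality and the equality case.

For equal blocks, apply the inequality to the average of $f$ over permutations of the blocks. These act transitively on $\mathfrak D$, so convexity gives the last claim. ∎

### B.3 A monotone least favorable coupling

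Assume equal blocks in this subsection. On $\Omega=\mathfrak D\times\{0,1\}^N$, let $\mu_-$ and $\mu_+$ choose $\mathcal D$ uniformly and draw independent bits with parameters $p$ and $1-p$, respectively.

Call $(\mathcal D,x)$ and $(\mathcal D',x')$ *adjacent* if some string is $\mathcal D$-reachable from $x$ and $\mathcal D'$-reachable from $x'$. Equivalently, the difference set of $x$ and $x'$ is contained in $D\cup D'$ for some $D\in\mathcal D$ and $D'\in\mathcal D'$. This condition is closed under taking subsets. Let $\Gamma S$ denote the neighbors of $S\subseteq\Omega$.

A *flow* is a nonnegative measure $w$ on adjacent pairs whose marginals are $u_-\mu_-$ and $u_+\mu_+$, with $0\le u_\pm\le1$.

**Lemma B.3.** *There is a flow of mass $\beta=2\alpha^\star$ such that, for each $\mathcal D$, the function $u_-(\mathcal D,\cdot)$ is nondecreasing, $u_+(\mathcal D,\cdot)$ is nonincreasing, and*
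$$\mathbb E_pu_-(\mathcal D,\cdot)=\mathbb E_{1-p}u_+(\mathcal D,\cdot)=\beta.$$

*Proof.* By the max-flow min-cut theorem, the largest mass is $\min_S\{\mu_-(S^c)+\mu_+(\Gamma S)\}$. Given $S$, let $f$ vanish on the strings reachable from $S$ and equal one elsewhere. The averaged form of Lemma B.2 gives $\mu_-(S^c)+\mu_+(\Gamma S)\ge\beta$.

Conversely, every $f$ satisfies $f^{\mathcal D}(x)+(1-f)^{\mathcal D'}(x')\ge1$ on adjacent pairs. Integrating this for an optimal rule bounds the mass of any flow by $\beta$.

Among flows of mass $\beta$, minimize $\int u_-^2\,d\mu_-+\int u_+^2\,d\mu_+$. Strict convexity makes the densities unique, hence invariant under block permutations. This gives the stated conditional means.

Fix $0\le\lambda<1$ and let $S=\{u_-\le\lambda\}$. Every vertex of $\Gamma S$ has $u_+=1$, since otherwise flow could be added. It also receives flow only from $S$. Otherwise, moving a little of its incoming flow to a neighbor in $S$ would reduce the quadratic objective. Therefore $\mu_+(\Gamma S)=\int_Su_-\,d\mu_-$.

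Obtain $S'$ by applying $C_i^\downarrow$ to the indicator of $S$, separately for each $\mathcal D$. Then $|S'|=|S|$ and $\mu_-(S')\ge\mu_-(S)$. By Lemma B.1, applied to each pair $(\mathcal D,\mathcal D')$, the set $\Gamma S'$ is contained in the reverse compression of $\Gamma S$. Thus $\mu_+(\Gamma S')\le\mu_+(\Gamma S)$, and
$$\int_{S'}(u_--\lambda)\,d\mu_-\le\mu_+(\Gamma S')-\lambda\mu_-(S')\le\mu_+(\Gamma S)-\lambda\mu_-(S)=\int_S(u_--\lambda)\,d\mu_-.$$
The integrand is nonpositive on $S$ and positive elsewhere. Hence $S'\subseteq S$, so $S'=S$. This holds for every $i$ and $\lambda$, which proves that $u_-$ is nondecreasing. The argument for $u_+$ is symmetric. ∎

### B.4 The lower bounds in Theorem 4.1

Fix $\gamma'\in(0,1)$. In this subsection, $p$, $\alpha^\star$, and $\beta$ refer to $\gamma'$. For a spacing $\Lambda>0$ and $j\in\mathbb Z$, define
$$P_j=\sum_{l\in\mathbb Z}\gamma'\Big(\frac p{1-p}\Big)^{|l-j|}\delta_{l\Lambda},\qquad\mathcal C_j=\big[(j-\tfrac12)\Lambda,\ (j+\tfrac12)\Lambda\big).$$
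The law $P_j$ is symmetric about $j\Lambda$, with mass $\gamma'$ there and mass $p$ on each side. Pairing symmetric atoms gives
$$-g_{P_j}(j\Lambda+u)=g_{P_j}(j\Lambda-u)\ge\gamma'\psi(u)\qquad(u\ge0).\tag{6}$$

The ratio $dP_{j+1}/dP_j$ is constant on $(-\infty,j\Lambda]$ and on $(j\Lambda,\infty)$. Draw independent $R_i^0$ and $R_i^1$ from the two common conditional laws, and put $R(x)=(R_i^{x_i})_i$. Independent Bernoulli$(p)$ bits make $R(x)$ a sample from $P_j$. Bernoulli$(1-p)$ bits make it a sample from $P_{j+1}$.

**One tail.** Fix an estimator, take $j=0$, and let $f(y)=\mathbb P(\widehat\theta(R(y))\ge\Lambda/2)$. An adversary can change the bits from $x$ to any reachable $y$ by redrawing the changed entries from the appropriate conditional law. Lemma B.2 gives
$$\max\Big\{\sup_{\rm attack}\mathbb P_{P_0}(\widehat\theta\ge\Lambda/2),\ \sup_{\rm attack}\mathbb P_{P_1}(\widehat\theta<\Lambda/2)\Big\}\ge\alpha^\star.\tag{7}$$

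**Two tails for equal blocks.** Let $\sigma_j(\mathcal D,R^\star)$ be the infimum of $\mathbb P(\widehat\theta(y)\in\mathcal C_j)$ over samples $y\in(\Lambda\mathbb Z)^N$ whose difference set from $R^\star$ belongs to $\mathcal D$. Let $\mathbb E^{(j)}$ average over uniform $\mathcal D$ and $R^\star\sim P_j^{\otimes N}$. Using Lemma B.3 and coordinatewise indicators, set
$$U_j=u_-\big(\mathcal D,\mathbf 1\{R^\star>j\Lambda\}\big),\qquad V_j=u_+\big(\mathcal D,\mathbf 1\{R^\star>(j-1)\Lambda\}\big).$$

Adjacent pairs can be corrupted to a common sample, and the cells are disjoint. Thus $\sigma_j(\mathcal D,R(x))+\sigma_{j+1}(\mathcal D',R(x'))\le1$ on such pairs. Integrating against $w$ and over $(R^0,R^1)$ gives
$$\mathbb E^{(j)}[\sigma_jU_j]+\mathbb E^{(j+1)}[\sigma_{j+1}V_{j+1}]\le\beta.\tag{8}$$

Harris's inequality (Harris, 1960) states that a bounded nondecreasing function and a bounded nonincreasing function of independent real variables have nonpositive covariance. Applied conditionally on $\mathcal D$, it yields $\mathbb E^{(j)}[(1-U_j)(1-V_j)]\le(1-\beta)^2$. Also,
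$$\sigma_j\le\sigma_jU_j+\sigma_jV_j+(1-U_j)(1-V_j).$$
Take expectations, sum over $1\le j\le J$, and use (8):
$$\sum_{j=1}^J\mathbb E^{(j)}\sigma_j\le(J-1)\beta+2+J(1-\beta)^2.$$
Letting $J\to\infty$ gives $\inf_j\mathbb E^{(j)}\sigma_j\le1-\beta+\beta^2$. The sample space is countable, so an attack can approach the infimum defining $\sigma_j$ uniformly. Together with (7), we obtain for every design
$$\sup_{j,\ \rm attack}\mathbb P_{P_j}(\widehat\theta\notin\mathcal C_j)\ge\underline\beta(\gamma').\tag{9}$$

**Conclusion.** For (a) and (b), take $\gamma'>\gamma$ and choose $\Lambda$ with $\gamma'\psi(\Lambda/2)>\gamma$. By (6), the events in (7) and (9) imply the corresponding score errors. Now let $\gamma'\downarrow\gamma$. The function $\alpha^\star$ is continuous, because changing $p$ to $p'$ changes each $\mathcal E(\phi)$ by at most $N|p-p'|$.

For (d), the stated $\gamma'$ satisfies $\gamma'\psi(u)\ge acu$ on $[0,r_0]$. By (6), every $P_j$ obeys (1). Apply (9) with $\Lambda>2C$. ∎

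## Appendix C Proofs for the Error Exponents

This appendix evaluates $\alpha^\star$. We begin with three elementary estimates.

### C.1 Trimming and binomial estimates

**Lemma C.1.**

*(i) For $y\in\mathbb R^B$ and $|A|=q$, some set $J$ of $m$ blocks outside $A$ satisfies ${\rm TM}(y)\le m^{-1}\sum_{b\in J}y_b$.*

*(ii) $\mathbb Ee^{\lambda_b(K_b+s_b-n_b/2)}=e^{-n_bI_b}$.*

*(iii) $\pi_b:=\mathbb P(Z_b\ge n_b/2)\ge p\,e^{-n_bI_b}/(n_b+1)$.*

*Proof.* For (i), the $j$th largest entry outside $A$ is at least the $(q+j)$th largest entry overall.

For (ii), both sides equal one if $x_b=p$. Otherwise substitute $n_b/2-s_b=n_bx_b$ and $1-p+pe^{\lambda_b}=(1-p)/(1-x_b)$.

For (iii), drop the subscripts and put $j=\lfloor n/2\rfloor-s$. If $j\le np$, the event $K\ge j$ contains the mode $\lfloor(n+1)p\rfloor$, so it has probability at least $1/(n+1)$. If $j>np$, then $p<j/n\le x$ and
$$\mathbb P(K=j)\ge\frac{e^{-n\,{\rm kl}(j/n\|p)}}{n+1}\ge\frac{e^{-nI}}{n+1}.$$
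For even $n$, we have $\pi=\mathbb P(K\ge j)$. For odd $n$, we have $\pi=\mathbb P(K\ge j+1)$. In that case $j+1\le n-j$ gives $\mathbb P(K=j)\le\frac{1-p}p\mathbb P(K=j+1)$, so $\mathbb P(K\ge j)\le\pi/p$. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** Let $g_P(v_+)=-\gamma$, and let $S_b^\star$ be the clean block score at $v_+$. Outside $A$, we have $S_b(v_+)\le S_b^\star+2s_b$. If $\widehat\theta_{\rm T}>v_+$, the trimmed score at $v_+$ is nonnegative. By Lemma C.1(i), one of $\binom Hm$ deterministic sets $J$ then satisfies
$$\sum_{b\in J}\lambda_b\big(S_b^\star/2+s_b\big)\ge0.$$
The variables $\{1+\psi(R_i^\star-v_+)\}/2$ lie in $[0,1]$ and have mean $p$. By convexity, their moment generating functions are at most the Bernoulli one. Markov's inequality and Lemma C.1(ii) bound the probability for each $J$ by $e^{-\mathcal I}$. The other tail is symmetric, and Theorem 4.1(a) gives $\alpha^\star\le\mathfrak R_\gamma(\widehat\theta_{\rm T})$.

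**Lower bound.** Let $J$ index the $m$ smallest values $n_bI_b$. Split the remaining blocks into sets $A$ and $A'$ of size $q$. If $Z_b\ge n_b/2$ for all $b\in J$, then $Z^A\ge\mathbf n-Z^{A'}$, so every rule has $\phi(Z^A)+\phi(Z^{A'})\ge1$. Hence $2\alpha^\star\ge\prod_{b\in J}\pi_b$, and Lemma C.1(iii) applies.

**RoVR.** Take $P=(1-p')\delta_{-\Lambda}+p'\delta_\Lambda$ with $p'<p$. The adversary fills $A$ with $\Lambda$ and raises as many entries as it may in every other block.

With probability at least $\mathbb P({\rm Bin}(n,p')+s>n/2)^{\lceil m/2\rceil}$, at least $q+\lceil m/2\rceil=\lceil B/2\rceil$ blocks have a strict majority at $\Lambda$. The score equation shows that the M-center $v$ of such a block satisfies $\psi(\Lambda-v)\le1-1/n$. Thus $v\ge\Lambda-C_0$, where $C_0=\psi^{-1}(1-1/n)$.

All centers are at least $-\Lambda$. Their median, with the midpoint convention for even $B$, is therefore at least $-C_0$. Consequently $\widehat\theta_{\rm RoVR}\ge-C_0-C_B$. As $\Lambda\to\infty$,
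$$g_P(-C_0-C_B)\to2p'-1<-\gamma.$$
Letting $p'\uparrow p$ finishes the proof. ∎

### C.3 Proof of Theorem 4.3(a)

By convexity, we may restrict (4) to rules that are symmetric in the blocks. For such a rule, $\mathcal E(\phi)=\mathbb E\phi(Z^A)$ with the following choice of $A$. Under fixed labels it is the last $q$ blocks, and under adaptive labels it indexes the $q$ smallest $Z_b$. In both cases, the sorted vector $Z^A$ has $\mathbf Z$ in its middle positions and $n$ in its top $q$ positions.

Put $F(z)=\phi(0,\dots,0,z,n,\dots,n)$, with $q$ entries on each side. Then $F$ is nondecreasing and $F(z)+F(\bar z)=1$. Hence
$$2\mathcal E(\phi)\ge2\mathbb EF(\mathbf Z)=\int_0^1\big\{\mathbb P(F(\mathbf Z)>u)+\mathbb P(F(\bar{\mathbf Z})\le u)\big\}\,du,$$
which is at least the stated minimum.

Conversely, given $\mathcal U$, apply $\frac12[\mathbf 1\{z\in\mathcal U\}+\mathbf 1\{\bar z\notin\mathcal U\}]$ to the middle counts. This is a rule with $2\mathcal E=\mathbb P(\mathbf Z\in\mathcal U)+\mathbb P(\bar{\mathbf Z}\notin\mathcal U)$. ∎

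### C.4 Proof of Theorem 4.3(b)

Write $k=H-m$ and $d=k/H$, and drop block subscripts. Since $\mathbb Ee^{h(Z_1)}\ge p^ne^{h(n)}$, a minimizer $h$ exists. Put $\tau=h(n)$ and $M=\mathbb Ee^{h(Z_1)}$, so that $\varrho=e^{k\tau}M^H$.

**Upper bound.** We have $\phi_h(z)\le\exp\sum_bh(z_b)$. Under fixed labels, $\sum_bh(Z_b^A)=q\tau+\sum_{b\notin A}h(Z_b)$ and $k=q$. Under adaptive labels, $\sum_bh(Z^A_b)\le2q\tau+\sum_bh(Z_b)$ and $k=2q$. In either case $\mathcal E(\phi_h)\le\varrho$.

**Step 1: bounds on $\tau$ and $M$.** The zero function gives $\varrho\le1$. Hence $M\le1$ and $\tau\le n\log(1/p)$.

Put $y=He^{-nI}/m$. If $y<1$, clip $\lambda(z-n/2)$ to $[\log y,-\log y]$. By Lemma C.1(ii), the exponential moment of this function at $Z_1$ is at most $y+e^{-nI}=y(1+m/H)$. Therefore $\varrho\le(ey)^m$, and this also holds if $y\ge1$. Since $M\ge e^{-\tau}$, we have $\varrho\ge M^m$, so $M\le ey$. Lemma C.1(iii) now gives
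$$\min\{1,\pi/M\}\ge\frac{pm}{eH(n+1)}.\tag{10}$$

**Step 2: a coupling of tilted laws.** Define $Q(z)=e^{h(z)}\mathbb P(Z_1=z)/M$ and $\bar Q(z)=Q(n-z)$. For $1\le j\le n$, the function $\mathbf 1\{z\ge j\}-\mathbf 1\{z\le n-j\}$ is a feasible direction at $h$. So are $h$ and $-h$. Differentiating the logarithm of the objective in these directions gives
$$\bar Q(z\ge j)-Q(z\ge j)\le d,\qquad\mathbb E_{\bar Q}h=-\mathbb E_Qh=d\tau.\tag{11}$$

Let $V$ be uniform on $(0,1)$. Let $X$ be the $V$-quantile of $Q$, and let $Y$ be the $((V-d)\bmod1)$-quantile of $\bar Q$. Then $X\sim Q$ and $Y\sim\bar Q$. The first part of (11) implies $X\ge Y$ when $V>d$. Thus
$$h(Y)-h(X)\le2\tau\,\mathbf 1\{V\le d\}.$$
By the second part of (11), both sides have the same expectation, so they agree almost surely. It follows that $(h(X),h(Y))=(-\tau,\tau)$ on $\{V\le d\}$, and $h(X)=h(Y)$ on $\{V>d\}$. Since $h(Y)$ and $-h(X)$ have the same law, $h(X)$ is symmetric conditionally on $V>d$.

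**Step 3: change of measure.** Put $m'=2\lfloor m/2\rfloor$ and take $k+m'$ independent copies $(V_b,X_b,Y_b)$. If $m$ is odd, add an independent untilted pair $(X_H,Y_H)$ distributed as $(Z_1,n-Z_1)$.

Let $\mathcal G$ be the event that exactly $k$ of the $V_b$ are at most $d$ and, for odd $m$, that $X_H\ge n/2$. On $\mathcal G$, at least $m$ indices have $X_b\ge Y_b$. The $m$ largest $X_b$ therefore dominate the $m$ smallest $Y_b$ coordinatewise. For any upward-closed $\mathcal U$, either the former tuple belongs to $\mathcal U$ or the latter does not.

Let $S$ be the sum of $h(X_b)$ over the $m'$ indices with $V_b>d$. On $\mathcal G$, the likelihood ratios of the untilted laws to the tilted laws are $e^{k\tau}M^{k+m'}e^{-S}$ for $(X_b)$ and $e^{k\tau}M^{k+m'}e^{S}$ for $(Y_b)$. Under the untilted laws, the two tuples are distributed as $\mathbf Z$ and $\bar{\mathbf Z}$. Part (a) gives
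$$2\alpha^\star\ge\varrho\,\min\{1,\pi/M\}\;\mathbb P\big({\rm Bin}(k+m',d)=k\big)\;\mathbb E\big[e^{-|S|}\mid\mathcal G\big].\tag{12}$$

**Step 4: the remaining factors.** Since $1-d=m/H$, we have $\mathbb P({\rm Bin}(H-1,d)=k)=\mathbb P({\rm Bin}(H,d)=k)$. This is at least $1/(H+1)$, because $k$ is a mode of ${\rm Bin}(H,d)$.

Given $\mathcal G$, the variable $S$ is a sum of an even number of independent, identically distributed symmetric terms. It is therefore distributed as the difference of two independent copies of a variable supported on an interval of length $m'\tau$. Cover that interval by at most $1+m\tau$ disjoint unit intervals. Cauchy–Schwarz gives $\mathbb P(|S|\le1\mid\mathcal G)\ge1/(1+m\tau)$. By Step 1, $1+m\tau\le mn/p$, so the last factor in (12) is at least $p/(emn)$.

Combining these estimates with (10),
$$2\alpha^\star\ge\frac{p^2\varrho}{e^2H(H+1)n(n+1)}\ge\frac{p^2\varrho}{30N^2}.\qquad∎$$

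## Appendix D Proofs for the Local Radius and Credit

This appendix proves the law-dependent radius and transfers the reference bounds to the advantages.

### D.1 Proof of Theorem 4.4

Translate so that $\theta(P)=0$. Put $w=\sigma_P\sqrt{2L/(mn)}$, so that $a_Pt^\star=w+2s/n\to0$.

Both $\psi$ and $\psi'$ are bounded and Lipschitz. If $P_n\to P$ in total variation, then $g_{P_n}$ and $g_{P_n}'$ converge uniformly, and $\theta(P_n)\to0$. For every sequence $u_n\to0$,
$$g_{P_n}(\theta(P_n)+u_n)=-(a_P+o(1))u_n,\qquad{\rm Var}_{P_n}\psi\big(R_1^\star-\theta(P_n)-u_n\big)\to\sigma_P^2.\tag{13}$$

**(a)** Let $v=\theta(P_n)+(1+\varepsilon)t^\star$. By (13), for large $n$,
$$-g_{P_n}(v)-2s/n\ge x:=(1+\varepsilon/2)w.$$
If $\widehat\theta_{\rm T}>v$, Lemma C.1(i) gives $m$ blocks whose $mn$ centered clean scores at $v$ have average at least $x$. These scores are bounded by $2$. Bernstein's inequality and a union bound show that the probability is at most
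$$2^B\exp\Big\{-\frac{mnx^2}{2\sigma_P^2+o(1)+4x/3}\Big\}=\exp\big\{-(1+\varepsilon/2)^2L+o(L)\big\}.$$
This is eventually below $\delta/2$. The other tail is symmetric.

**(b)** Put $\zeta=1-\varepsilon/2$, $\xi=\zeta w/\sigma_P^2$, and $\eta=2\zeta s/n$. Define
$$dQ^\pm=(1\pm\xi\psi)\,dP,\qquad P_n^\pm=(1-\eta)Q^\pm+\eta\,\delta_{\pm n}.$$
These are probability laws for large $n$, and they converge to $P$. Since $g_{P_n^\pm}(0)=\pm(\zeta+o(1))a_Pt^\star$, (13) gives $\theta(P_n^\pm)=\pm(\zeta+o(1))t^\star$. The targets are eventually more than $2(1-\varepsilon)t^\star$ apart. It therefore suffices to couple the two observed samples so that they agree with probability above $2\delta$.

Choose disjoint sets $A_+$ and $A_-$ of $q$ blocks. Under $P_n^\pm$, the adversary overwrites $A_\pm$ with the clean blocks of the other experiment. The observations then agree on these $2q$ blocks.

On the remaining $mn$ positions, maximally couple samples from $Q^+$ and $Q^-$. Independently mark each position with probability $\eta$, and replace marked entries by $\pm n$. This produces the correct clean laws. By Markov's inequality, all $m$ blocks have at most $2s$ marks with probability at least $(\varepsilon/2)^m=e^{-o(L)}$.

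If this happens and the coupled $Q^\pm$ samples agree, then $s$ changes per block in each experiment produce a common sample. Each adversary implements its part by sampling the coupling conditionally on its own clean data.

It remains to bound the agreement probability. Put $b_0=\mathbb E_P\sqrt{1-\xi^2\psi^2}$ and $d\widetilde P=b_0^{-1}\sqrt{1-\xi^2\psi^2}\,dP$. The agreement probability equals
$$b_0^{mn}\ \mathbb E_{\widetilde P}\exp\Big\{-\Big|\sum_{i=1}^{mn}\operatorname{artanh}\big(\xi\psi(X_i)\big)\Big|\Big\}.$$
We have $mn\log b_0=-(\zeta^2+o(1))L$. Under $\widetilde P$, each summand is $O(\xi)$ and has mean $O(\xi^3)$, because $\mathbb E_P\psi=0$. The expected absolute sum is therefore $O(\sqrt{mn}\,\xi+mn\xi^3)=o(L)$. By Jensen's inequality, the observed samples agree with probability at least $e^{-\zeta^2L-o(L)}$. This eventually exceeds $2\delta$. ∎

### D.2 Proof of Proposition 4.5

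As observed by Li et al., $\chi$ is $1$-Lipschitz and bounded by $\kappa$, while $\chi^2$ is $2\kappa$-Lipschitz with values in $[0,\kappa^2]$. Hence $|\widehat s^{\,2}-s^{\star2}|\le\kappa^2r/N+2\kappa t$. The identity
$$\widehat A_i-A_i^\star=\frac{\chi(R_i-\widehat\theta)-\chi(R_i^\star-\theta)}{s^\star}+\widehat A_i\,\frac{s^{\star2}-\widehat s^{\,2}}{s^\star(s^\star+\widehat s)}$$
and $\widehat s\ge s_{\min}$ prove (5).

For the trimmed scale, let $y_b$ be the average of $\chi^2(R_i^\star-\theta)$ over block $b$. Outside $A$, the corresponding observed average differs from $y_b$ by at most $\kappa^2s/n+2\kappa t$. Applying Lemma C.1(i) with both signs gives
$$|\widehat s^{\,2}-s^{\star2}|\le\frac{\kappa^2s}n+2\kappa t+\max_J\Big|\frac1m\sum_{b\in J}y_b-\frac1B\sum_{b=1}^By_b\Big|,$$
where $J$ ranges over $\binom Hm$ deterministic sets. The last term vanishes if $q=0$.

Otherwise, each difference is a mean-zero weighted sum of independent variables in $[0,\kappa^2]$. Its squared weights sum to $1/(mn)-1/N=2q/(mN)$. By Hoeffding's inequality, the maximum exceeds $\kappa^2u$ with probability at most $2\binom Hm e^{-mNu^2/q}$. Choose $u$ to make this equal to $\delta$, and use the same identity. ∎
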